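# The Trainability of Prompt Experts: A Sharp Rank Threshold in a Frozen Attention Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Visual Prompt Tuning (VPT) adds constant prompt experts to a frozen attention head. Visual Adaptive Prompt Tuning (VAPT) lets these experts read the input through a linear bottleneck of rank $r$. We show that this rank determines whether prompts can be *trained in polynomial time*, with a threshold at the head dimension $h$. We study regression with Gaussian noise on one row of one frozen head whose query, key and value projections jointly have full rank. The target is a bounded *static* prompt of unrestricted length, so adaptivity is not needed to express it. For every fixed $\eta>0$, we prove that learning to inverse-polynomial accuracy with $r\le h-h^{\eta}$ is **NP-hard** under randomized reductions. This holds for every efficiently computable prompt generator, every polynomial prompt length, every polynomially conditioned head, and every bounded, efficiently samplable input distribution perturbed by inverse-polynomial noise. At $r=h$, projected stochastic gradient descent succeeds in **polynomial time** under every bounded input distribution. It needs only one fixed linear function of the input, added to all prompts.

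## 1 Introduction

Visual Prompt Tuning (Jia et al., 2022) adapts a frozen transformer by appending learnable tokens to its layers. An attention head can be read as a Mixture of Experts (MoE), in which each prompt supplies one more expert (Le et al., 2024). Le et al. (2026) observed that these *prompt experts* are constant functions. They proposed VAPT, which computes the prompts from the input through a shared projector of hidden dimension $r$, and found that it learns better than VPT on the same tasks.

Their theory does not separate the two methods. It gives convergence rates for a global least-squares estimator of adaptive prompts, and the same rates are known for static prompts (Le et al., 2025). Neither analysis says how to compute the estimator or how large $r$ should be. We therefore ask:

> ***(Q)*** *When a static prompt already solves the task, can adaptivity make a solution easier to find, and how much adaptivity does that take?*

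We answer both parts for one row of one head, which is also the scope of those analyses. Adaptivity turns an NP-hard learning problem into one that gradient descent solves. To do so, the bottleneck must retain all but a subpolynomial number of the $h$ query directions.

**Contributions.** **1.** We prove that learning a bounded static target to inverse-polynomial accuracy with prompts of rank at most $h-h^{\eta}$ is NP-hard (Theorem 1). This covers VPT, and VAPT with any activation and any token-wise projectors. The head and the input distribution can be fixed in advance, subject to conditioning, samplability and smoothness assumptions. Only the target is adversarial, and the learner's running time may not grow with the target's length. **2.** We give a polynomial-time learner of rank exactly $h$ under the same rules (Theorem 2). **3.** For the lower bound, we construct a prompt whose noisy outputs can be simulated without knowing an NP witness, while any accurate fit of deficient rank reveals one.

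**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $A^+$ is the pseudo-inverse. We put $\|f\|_\mu^2=\int\|f\|^2\,d\mu$. The relation $a\lesssim b$ hides an absolute constant. The *coefficient norm* of a polynomial is the sum of the absolute values of its coefficients.

## 2 Background

We recall the MoE form of attention and then define the rank of a prompt. Related work is discussed in Appendix B.

### 2.1 Prompt Experts

Let $X=(x_1,\dots,x_N)$ be tokens in $\mathbb R^d$. Let $Q,K,V\in\mathbb R^{h\times d}$ be the frozen projections of a head, with the softmax temperature absorbed into $Q$. We consider the row with query $q=Qx_1$. The pre-trained experts contribute

$$D_0(X)=\sum_{i=1}^N e^{q^\top Kx_i},\qquad U_0(X)=\sum_{i=1}^N e^{q^\top Kx_i}\,Vx_i .$$

A prompt $G$ is a finite list of tokens $P_j\in\mathbb R^d$ with weights $w_j\ge0$. The weights correspond to the factors $\exp(b_j)$ in Le et al. (2026). The prompted head computes

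$$f_G=\frac{U_0+U_G}{D_0+D_G},\qquad D_G=\sum_j w_je^{q^\top KP_j},\qquad U_G=\sum_j w_je^{q^\top KP_j}\,VP_j. \tag{1}$$

### 2.2 Adaptive Prompts and Their Rank

**Definition.** A prompt has *rank at most $r$* if there is a matrix $W\in\mathbb R^{r\times d}$ such that its length, weights and tokens depend on $X$ only through $(Wx_1,\dots,Wx_N)$.

Static prompts have rank zero. VAPT generates

$$P_j(X)=W^{(2)}\sigma\Big(W^{(1)}\sum_i\alpha_{j,i}x_i\Big),\qquad W^{(1)}\in\mathbb R^{r\times d},$$

where the coefficients $\alpha_{j,i}$ combine its token-wise projectors and its channel-wise convolution. Since $W^{(1)}$ is shared by all prompts, VAPT has rank at most $r$. The same is true after adding a static offset to each token. The definition also allows any other computation after the bottleneck.

Throughout, we assume the following.

**(A.1) (Bounded, non-degenerate head)** Every token satisfies $\|x_i\|\le1$. The $3h\times d$ matrix obtained by stacking $Q,K,V$ has norm at most $1$ and rank $3h$.

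The rank condition holds generically when the layer has at least three heads. Write the pseudo-inverse of the stacked matrix as $R=[R_Q\ R_K\ R_V]$. Adding $R_Qa+R_Kb+R_Vc$ to a token changes its query, key and value by $a$, $b$ and $c$, respectively.

## 3 Motivation

**Why long static prompts are not enough.** A standard way to ease training is to draw many random units and fit their weights. Consider a target key $k$ and a random key $\xi\sim\mathcal N(0,I_h)$. Reweighting by a Gaussian likelihood ratio gives

$$\mathbb E\big[e^{k^\top\xi-\|k\|^2/2}\;e^{q^\top\xi}\big]=e^{q^\top k}\,e^{\|q\|^2/2}. \tag{2}$$

Random static prompts can therefore reproduce $D_G$ and $U_G$ up to the common factor $e^{\|q\|^2/2}$. If there were no pre-trained experts, this factor would cancel in (1). In their presence, it changes how attention is divided between the prompts and the input.

**What adaptivity contributes.** Subtracting $q/2$ from every key removes the factor exactly. This correction reads all $h$ coordinates of the query. One might hope that a better algorithm or a nonlinear generator could work with far fewer. Theorem 1 rules this out unless $\mathrm{NP}=\mathrm{RP}$.

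## 4 Query-Shifted Prompts

Draw independent vectors $\xi_j,\zeta_j\sim\mathcal N(0,I_h)$ for $j\in[m]$, and set

$$P_j(X)=\underbrace{R_K\xi_j+R_V\zeta_j}_{\text{static}}\;-\;\underbrace{\tfrac12R_KQx_1}_{\text{adaptive}},\qquad w_j=\frac{N\theta_j}{m}. \tag{3}$$

This is a static prompt plus a linear VAPT prompt with $W^{(1)}=Q$, so it has rank $h$. Only $\theta\in\mathbb R^m$ is trained. Denote the resulting function (1) by $f_\theta$.

**Training.** Equip $\mathbb R^m$ with the inner product $\langle a,b\rangle_m=m^{-1}\sum_ja_jb_j$, and let $\Theta=\{\theta\ge0:\|\theta\|_m\le4\}$. Starting from $\theta^1=(1,\dots,1)$, make one pass over the data:

$$\theta^{i+1}=\operatorname{Proj}_\Theta(\theta^i-\gamma g^i),\qquad g^i=\nabla_\theta\tfrac12\|f_{\theta}(X_i)-Y_i\|^2\Big|_{\theta=\theta^i}. \tag{4}$$

The gradient is taken in this inner product. The projection sets negative entries to zero and then rescales if necessary. The output is $\bar\theta=n^{-1}\sum_{i\le n}\theta^i$.

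## 5 Computational Advantages of Adaptive Prompts

**Problem Setup.** Let $\mathcal S$ be the set of static prompts, of any length, with $\|P_j\|\le1$ and $\sum_jw_j\le N$. Fix $\nu>0$. We observe independent samples

$$Y_i=f_{G_*}(X_i)+\varepsilon_i,\qquad X_i\sim\mu,\quad \varepsilon_i\sim\mathcal N(0,\nu^2I_h),\quad G_*\in\mathcal S, \tag{5}$$

with noise independent of the inputs. For complexity statements, fix one head and one distribution $\mu$ for each $h$. Put $\Lambda=h^{c_0}$, where $c_0$ is any fixed positive integer, and assume the following for all large $h$.

**(A.2) (Polynomial size)** We have $d,N,\|R\|\le\Lambda$. The head is rational and computable in time $\operatorname{poly}(h)$, and $\mu$ can be sampled in polynomial time.

**(A.3) (Smoothness)** For every $a\in\mathbb R^d$, replacing $x_1$ by $x_1+a$ changes the law of $X$ by at most $\Lambda\|a\|$ in total variation.

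An arbitrary input distribution satisfies (A.3), for a suitable $c_0$, once $x_1$ is perturbed by independent uniform noise from a ball of radius $\rho=1/\operatorname{poly}(h)$. Indeed, translating this ball by $a$ changes its uniform law by at most $d\|a\|/\rho$.

**Efficient Learners.** An *efficient learner of rank $r(h)$* receives $h$, an accuracy $\epsilon\in(0,1)$ and samples from (5). It runs in time $(h/\epsilon)^C$ for a constant $C$. It returns a prompt $\widehat G$ of rank at most $r(h)$, given by a rational matrix $W$ and a program that lists the prompt's weights and tokens in polynomial time. For every $G_*\in\mathcal S$, it must achieve

$$\|f_{\widehat G}-f_{G_*}\|_\mu^2\le\epsilon$$

with probability at least $2/3$. The learned weights and tokens are not required to be bounded. Real quantities are handled to any polynomial number of bits, and we suppress this rounding.

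**Theorem 1.** *Assume (A.1)–(A.3) and fix $\eta\in(0,1)$. If there is an efficient learner of rank $r(h)\le h-h^\eta$, then $\mathrm{NP}=\mathrm{RP}$. This remains true if the learner only has to succeed on targets of length at most $h^{\ell}$, for a constant $\ell$ depending on $\eta$, $c_0$ and $C$.*

**Theorem 2.** *Assume (A.1). Let $m\ge h^2$ and $\gamma=((1+\nu^2h)n)^{-1/2}$. For every $\mu$ and every $G_*\in\mathcal S$, the output of (4) satisfies*

$$\mathbb E\|f_{\bar\theta}-f_{G_*}\|_\mu^2\lesssim\sqrt{\frac{1+\nu^2h}{n}}+\frac{h^2}{m}.$$

*In particular, under (A.1) and (A.2) there is an efficient learner of rank $h$.*

The proofs are in Appendices A.1 and A.2.

**Implications for the Feature Projector.** Assume $\mathrm{NP}\ne\mathrm{RP}$. With hidden dimension $0.99h$, no choice of activation, projector depth, polynomial prompt length or optimizer gives an efficient learner. With hidden dimension $h$, an untrained linear projector added to static prompts suffices. In a layer with $M$ heads, the threshold for one head is therefore $d/M$.

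**The Obstacle Is Computational.** With unlimited time and known $\mu$, static prompts need no more data than Theorem 2 uses. One can take an element of $\mathcal S$ nearly closest to $f_{\bar\theta}$, which increases the error by only a constant factor. Sampling $O(1/\epsilon)$ of its tokens then approximates $D_G/N$ and $U_G/N$, and hence (1), within mean squared error $O(\epsilon)$. Thus short static solutions exist, and polynomially many samples contain enough information to find them.

**Normalized Queries.** Assumption (A.3) cannot be dropped. If $\|q\|$ is constant on the support of $\mu$, the adaptive term in (3) multiplies all weights by a constant. Theorem 2 then gives an efficient learner of rank zero.

## 6 Conclusion

For one row of a frozen head under (A.1)–(A.3), prompt learning passes from NP-hard to tractable as the bottleneck rank reaches the head dimension. This is an advantage of adaptive prompts on tasks that static prompts express exactly.

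The lower bound is asymptotic. It concerns inverse-polynomial accuracy and long, worst-case targets, so it does not predict benchmark accuracy. We do not model LayerNorm, several heads sharing prompts, or several layers. These settings remain open, as does the range $1\le h-r\le h^{o(1)}$.

## Appendix A Proofs

### A.1 Proof of Theorem 1

We reduce from 3-SAT with three distinct variables per clause. Three lemmas prepare the reduction:

- Lemma 1 encodes a satisfying assignment so that low-order moments do not depend on it.
- Lemma 2 provides directions that remain almost orthogonal under every projection of a given rank, with few exceptions.
- Lemma 3 uses these directions to build a polynomial that is positive only where an assignment can be decoded.

The degree of this polynomial is independent of the number of moments hidden by Lemma 1. This is what allows the reduction to handle a learner with any polynomial running time.

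#### A.1.1 A Simulatable Encoding

**Lemma 1.** *Fix an integer $\ell\ge1$. From a formula $\Phi$, one can construct in polynomial time at most $s$ checks on a string $z\in\{\pm1\}^s$, where $s=O_\ell(|\Phi|)$ and each check reads at most seven coordinates, such that:*

1. *A string passing all checks yields a satisfying assignment in polynomial time.*
2. *If $\Phi$ is satisfiable, there is a distribution $\pi$ on strings passing all checks whose moments of order at most $\ell$ are computable in polynomial time from $\Phi$ alone.*

*Proof.* We work over $\mathbb F_2$ and convert bits to signs at the end. Represent each variable as the sum of $S=(2\ell)^2$ bits, called its shares.

A clause is violated exactly when a product of three factors equals one, each factor being a variable plus a constant. Absorb each constant into the first share in that factor and expand. The clause is then satisfied exactly when a sum of $S^3$ terms is zero. Each term depends on one share of each of the clause's three variables.

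For each clause, place these terms as charges on the vertices of a separate square grid of side $(2\ell)^3$. Introduce one bit for each edge. At each vertex, check that the incident edge bits sum to the charge. A check reads at most four edges and three shares, and there are no more vertices than edges. Summing the checks of one grid shows that its total charge is zero. This proves part 1.

Now fix a satisfying assignment. Choose the shares of each variable uniformly subject to their sum. Then choose the edge bits of each grid independently and uniformly among the solutions of its checks. Solutions exist because the grid is connected and its total charge is zero. This defines $\pi$.

Consider the moment indexed by $\ell_0$ shares and by edge sets $E_c$ in the grids, where $\ell_0+\sum_c|E_c|\le\ell$. Given the shares, the edge bits of a grid are uniform on a coset of its cycle space. The orthogonal complement of the cycle space consists of the cuts. Hence the moment is zero unless every $E_c$ is a cut. When $E_c$ is a cut, the sum of its edge bits equals the total charge on either side.

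One side has at most $|E_c|^2$ vertices. To see this, note that some row and some column contain no cut edge. Every such row meets every such column, so all of them lie on the same side. A vertex on the other side must therefore have a cut edge in both its row and its column.

Using these small sides, the moment becomes the expectation of an explicit function of the shares. This function involves at most $\ell_0+\sum_c|E_c|^2\le\ell^2<S$ shares of any one variable. Those shares are independent uniform bits, whatever the assignment. There are at most $3\ell^2$ of them in total, so the expectation can be computed by enumeration. ∎

For each check $c$, let $p_c$ be the multilinear polynomial that equals $1$ on sign vectors failing it and $0$ on those passing it. Define

$$H(z)=C_H\Big(\sum_{i=1}^s(z_i^2-1)^2+\sum_cp_c(z)^2\Big),\qquad z\in\mathbb R^s .$$

The polynomial $H$ is nonnegative, has degree at most $14$ and coefficient norm $O(s)$, and vanishes on strings passing all checks. For a sufficiently large absolute constant $C_H$,

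$$H(z)<1\quad\Longrightarrow\quad\operatorname{sign}(z)\text{ passes all checks}. \tag{6}$$

Indeed, $H(z)<1$ forces $|z_i-\operatorname{sign}(z_i)|$ and $|p_c(z)|$ to be below $C_H^{-1/2}$. Each $p_c$ has an absolute Lipschitz constant on $[-2,2]^7$, so $|p_c(\operatorname{sign}z)|<1$.

#### A.1.2 A Certificate for Every Projection

Set

$$t=\lceil h^\eta\rceil,\qquad p=\lceil20/\eta\rceil,\qquad\omega=h^{-8p-18},\qquad\Delta=32p+14 .$$

Assume that $h$ is large and $s\le t^{1/4}/2$. Draw independent uniform vectors $v_{b,i}\in\{\pm1\}^h$ for $b\in[h^4]$ and $0\le i\le s$.

**Lemma 2.** *With probability $1-o(1)$, the following holds for every orthogonal projector $\Pi$ on $\mathbb R^h$ of rank $t$. After deleting at most $h^3$ of the indices $(b,i)$, all remaining indices $I,J$ satisfy*

$$\big|v_I^\top\Pi v_J-t\,\mathbf 1\{I=J\}\big|\le t^{3/4}.$$

*Proof.* First fix $\Pi$. Call a set $\{I,J\}$, possibly a singleton, *defective* if the left side exceeds $t^{3/4}/2$.

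The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a uniform sign vector $v$ and a matrix $A$ satisfy

$$\mathbb P(|v^\top Av-\operatorname{tr}A|>u)\le2\exp\big(-c\min\{u^2/\|A\|_F^2,\ u/\|A\|\}\big)$$

for an absolute $c>0$. Apply it to $v_I$ when $I=J$, and to the concatenation of $v_I$ and $v_J$ otherwise. Each set is defective with probability at most $2e^{-c\sqrt t/4}$.

There are at most $h^{10}$ such sets, and disjoint sets are defective independently. Put $j=\lfloor h^3/2\rfloor$. The probability that there are $j$ pairwise disjoint defective sets is at most

$$\big(2h^{10}e^{-c\sqrt t/4}\big)^j\le e^{-j}.$$

Outside this event, a maximal disjoint family covers at most $h^3$ indices and meets every defective set. Delete those indices.

The projectors of rank $t$ have a Frobenius $1/h$-net of size $\exp(O(h^2\log h))$, so a union bound covers the net. Moving from a net point to a nearby projector changes each $v_I^\top\Pi v_J$ by at most $1\le t^{3/4}/2$. ∎

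For a matrix $O\in\mathbb R^{h\times t}$ with orthonormal columns, define

$$a_{b,i}=\frac{O^\top v_{b,i}}{\sqrt t},\qquad A_b=[a_{b,1}\cdots a_{b,s}],$$

$$y_{b,z}=a_{b,0}+\omega A_bz,\qquad\varphi_b(y)=\omega^{-1}A_b^+(y-a_{b,0}).$$

Thus $y_{b,z}$ stores $z$ as a small displacement from the point $a_{b,0}$, and $\varphi_b$ attempts to read it back.

**Lemma 3.** *On the event of Lemma 2, for every $O$ there are an index $b$ with $A_b^\top A_b\succeq I/2$ and a polynomial $F$ on $\mathbb R^t$ with the following properties.*

1. *$F$ has degree at most $\Delta$ and coefficient norm $h^{O_\eta(1)}$.*
2. *If $F(y)>0$, then $\|y\|^2<8h$ and $\operatorname{sign}\varphi_b(y)$ passes all checks.*
3. *If $z$ passes all checks, then $F(y_{b,z})\ge1/4$, and $F(y_{b',z})\ge-h^{-5}$ for every $b'\ne b$.*

*Proof.* Apply Lemma 2 to $\Pi=OO^\top$. Call $b$ *good* if no index $(b,i)$ is deleted, and *bad* otherwise. At most $h^3$ values of $b$ are bad. For good $b$,

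$$\|A_b^\top A_b-I\|\le st^{-1/4}\le\tfrac12 ,$$

so $\|A_b^+\|\le2$ and $\varphi_b(y_{b,z})=z$.

We next isolate one good index by a polynomial. Let $T_b=a_{b,0}^{\otimes p}$. The Gram matrix of the good tensors $T_b$ has diagonal entries $1+o(1)$. Its other entries are at most $t^{-p/4}\le h^{-5}$ in absolute value. It has at most $h^4$ rows, so it is within $o(1)$ of the identity in operator norm.

Let $\Pi'$ project onto the span of the bad tensors. This span has dimension at most $h^3$, so

$$\sum_{b\text{ good}}\|\Pi'T_b\|^2\le2h^3 .$$

Choose a good $b$ with $\|\Pi'T_b\|^2=O(1/h)$, and set

$$B_1=\frac{(I-\Pi')T_b}{\|(I-\Pi')T_b\|^2}.$$

Let $B_2$ be the vector dual to $T_b$ in the basis formed by the good tensors. Both $B_1$ and $B_2$ have norm at most $2$ and inner product $1$ with $T_b$. The first is orthogonal to every bad tensor, and the second to every other good tensor. Consequently

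$$L(y)=\langle B_1,y^{\otimes p}\rangle\langle B_2,y^{\otimes p}\rangle$$

satisfies $L(a_{b',0})=\mathbf 1\{b'=b\}$ for all $b'\in[h^4]$. Define

$$F(y)=L(y)^{16}\Big(1-\frac{\|y\|^2}{8h}-H(\varphi_b(y))\Big).$$

Part 1 follows from the bounds on $B_1$, $B_2$, $A_b^+$ and $H$, together with $\|a_{b,0}\|\le\sqrt h$. Part 2 follows from (6).

For part 3, every $b'$ satisfies $\|y_{b',z}-a_{b',0}\|\le\omega s\sqrt h\le\omega h$ and $\|y_{b',z}\|\le2\sqrt h$. On the ball of radius $2\sqrt h$, we have $\|\nabla L\|\le8p(2\sqrt h)^{2p-1}\le h^p$. Therefore

$$|L(y_{b',z})-\mathbf 1\{b'=b\}|\le\omega h^{p+1}.$$

When $b'=b$, the term $H$ vanishes, and $F(y_{b,z})\ge(1-o(1))/2$. When $b'\ne b$, we have $\|\varphi_b(y_{b',z})\|\le6\sqrt h/\omega\le h/\omega$. The coefficient norm of $H$ is at most $h$, so

$$F(y_{b',z})\ge-(\omega h^{p+1})^{16}\,h\,(h/\omega)^{14}=-\omega^2h^{16p+31}=-h^{-5}.\qquad∎$$

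#### A.1.3 The Reduction

**Step 1 - The hidden prompt and the parameters.** Suppose that $\Phi$ is satisfiable. Put $\beta=1/(2h\Lambda)$, and define a random key

$$k=\beta\Big(v_{b,0}+\omega\sum_{i=1}^sz_iv_{b,i}\Big),\qquad b\text{ uniform on }[h^4],\quad z\sim\pi, \tag{7}$$

with $b$ and $z$ independent. Then $\|k\|\le2\beta\sqrt h=h^{-1/2}/\Lambda$.

The law of $R_Kk$ is a prompt in $\mathcal S$ with total weight one and zero values. Its normalizer and output are

$$D_\pi(q)=\mathbb E_k\,e^{q^\top k},\qquad f_\pi=\frac{U_0}{D_0+D_\pi}.$$

Given $O$ and a step $\tau\in(0,1)$, define a map $\tilde y:\mathbb R^h\to\mathbb R^t$ by

$$\tilde y(k)_i=\frac{\exp(\tau(O^\top k)_i)-1}{\tau\beta\sqrt t}.$$

For the keys (7), the bound $|e^x-1-x|\le x^2$ on $[-1,1]$ gives

$$\|\tilde y(k)-y_{b,z}\|\le\tau\|k\|^2/\beta\le2\tau.$$

For *every* $k\in\mathbb R^h$, expanding the polynomial of Lemma 3 gives the exact identity

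$$F(\tilde y(k))=\sum_{\alpha\in\mathcal A}c_\alpha\,e^{\tau(O\alpha)^\top k},\qquad\mathcal A=\Big\{\alpha\in\mathbb Z_{\ge0}^t:\sum_i\alpha_i\le\Delta\Big\}. \tag{8}$$

Here $|\mathcal A|\le(2h)^\Delta$, and $\sum_\alpha|c_\alpha|\le\Gamma$ for a bound $\Gamma=h^{O_\eta(1)}(2/(\tau\beta))^\Delta\ge1$.

Choose $\tau$, $\delta$ and $\epsilon$, in this order, as inverse powers of $h$ satisfying:

- **(a)** On the ball of radius $3\sqrt h$, a displacement of $2\tau$ changes $F$ by at most $h^{-5}$. Also, $|\mathcal A|\Lambda^2\tau=o(1)$.
- **(b)** $\Gamma\Lambda^2\delta/\tau=o(h^{-5})$.
- **(c)** $|\mathcal A|\epsilon/\delta^2=o(1)$.

By part 1 of Lemma 3, the exponents can be chosen to depend only on $\eta$ and $c_0$. In particular, they do not depend on $\ell$.

Write $\epsilon=h^{-c_1}$, and assume without loss of generality that the learner's exponent satisfies $C\ge1$. Now fix

$$\ell=\lceil C(1+c_1)\rceil+1.$$

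Given $\Phi$, construct the checks of Lemma 1 and take $h=\lceil(2s)^{4/\eta}\rceil$, increased to a sufficiently large constant if necessary. This $h$ is polynomial in $|\Phi|$.

**Step 2 - Simulating the data.** The reduction draws the vectors $v_{b,i}$, and we condition on the event of Lemma 2. Since $\|U_0\|\le D_0$ and $D_0\ge1/e$,

$$\Big\|\frac{U_0}{D_0+D}-\frac{U_0}{D_0+D'}\Big\|\le e\,|D-D'|\qquad\text{for }D,D'\ge0. \tag{9}$$

Define

$$\tilde D(q)=\max\Big\{0,\ \sum_{i<\ell}\frac{\mathbb E_k(q^\top k)^i}{i!}\Big\},\qquad\tilde f=\frac{U_0}{D_0+\tilde D}.$$

For each $b$, the key (7) is affine in $z$. Lemma 1 therefore makes $\tilde f$ computable in polynomial time without a satisfying assignment. Since $|q^\top k|\le h^{-1/2}$, Taylor's theorem and (9) give $\|\tilde f-f_\pi\|_\mu^2\lesssim h^{-\ell}$.

An average of $e^{q^\top k}$ over $h^\ell$ independent keys has variance at most $e^2h^{-\ell}$. By (9), there is thus a target $G_*\in\mathcal S$ of length $h^\ell$ with $\|f_{G_*}-f_\pi\|_\mu^2\lesssim h^{-\ell}$. This target is used only in the analysis.

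The reduction runs the learner with accuracy $\epsilon$ on samples $(X_i,\tilde f(X_i)+\varepsilon_i)$. The learner reads at most $n=h^{\ell-1}$ samples. The Kullback–Leibler divergence between these samples and genuine samples from $G_*$ is

$$\frac{n\,\|\tilde f-f_{G_*}\|_\mu^2}{2\nu^2}=o(1).$$

By Pinsker's inequality, the learner succeeds for $G_*$ with probability at least $2/3-o(1)$. In that case its output satisfies

$$\|f_{\widehat G}-f_\pi\|_\mu^2\le2\epsilon+O(h^{-\ell})\le3\epsilon. \tag{10}$$

**Step 3 - Recovering the normalizer.** Fix an output satisfying (10), and let $W$ be its bottleneck. Both $\ker(WR_Q)$ and $\ker(WR_V)$ have dimension at least $t$. Choose $O$ with $t$ orthonormal columns in the first kernel, and a unit vector $u$ in the second.

Draw a fresh input $X\sim\mu$, with query $q$. For $\alpha\in\mathcal A$, obtain $X^\alpha$ by adding $\tau R_QO\alpha$ to $x_1$. Obtain $X^{\alpha,+}$ by further adding $\tau R_Vu$.

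Call an input *accurate* if its tokens have norm at most one and $\|f_{\widehat G}-f_\pi\|\le\delta$ there. By (10), Markov's inequality and (A.3), the probability that some $X^\alpha$ or $X^{\alpha,+}$ is not accurate is at most

$$2|\mathcal A|\big(3\epsilon/\delta^2+(\Delta+1)\Lambda^2\tau\big)=o(1).$$

Assume that all of them are accurate.

None of these shifts changes $Wx_1$. The learner therefore produces *the same prompt* at all these inputs. Let $w_j$ be its weights and $k_j=KP_j$ its keys, and put

$$\widehat D(q')=\sum_jw_je^{q'^\top k_j}.$$

Both $X^\alpha$ and $X^{\alpha,+}$ have query $q_\alpha=q+\tau O\alpha$. They also have the same keys and values, except that the value of the first token differs by $\tau u$. Formula (1) gives

$$f_{\widehat G}(X^{\alpha,+})-f_{\widehat G}(X^\alpha)=\frac{\tau\,e^{q_\alpha^\top Kx_1}\,u}{D_0(X^\alpha)+\widehat D(q_\alpha)}.$$

The same identity holds for $f_\pi$, with $D_\pi$ in place of $\widehat D$. Subtracting the two identities yields

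$$\Big|\frac1{D_0(X^\alpha)+\widehat D(q_\alpha)}-\frac1{D_0(X^\alpha)+D_\pi(q_\alpha)}\Big|\le\frac{2e\delta}{\tau}.$$

The second denominator is at most $e(N+1)\le2e\Lambda$. Since $\Lambda\delta/\tau=o(1)$ by (b), the first is at most $4e\Lambda$. Hence

$$|\widehat D(q_\alpha)-D_\pi(q_\alpha)|\lesssim\Lambda^2\delta/\tau\qquad\text{for all }\alpha\in\mathcal A. \tag{11}$$

**Step 4 - Extracting an assignment.** Take $b$ and $F$ from Lemma 3 for this $O$. The lemma holds for every $O$, so it applies even though $W$ may depend on the vectors $v_{b,i}$.

Multiply (8) by $e^{q^\top k}$ and sum it against each of the two prompts. By (11) and (b),

$$\sum_jw_je^{q^\top k_j}F(\tilde y(k_j))-\mathbb E_k\big[e^{q^\top k}F(\tilde y(k))\big]=\sum_{\alpha\in\mathcal A}c_\alpha\big(\widehat D(q_\alpha)-D_\pi(q_\alpha)\big)=o(h^{-5}).$$

No bound on the learned keys is needed here, because (8) is exact.

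The key (7) uses the distinguished index $b$ with probability $h^{-4}$. Part 3 of Lemma 3 and (a) therefore give

$$\mathbb E_k\big[e^{q^\top k}F(\tilde y(k))\big]\ge\frac{h^{-4}}{4e}-2e\,h^{-5}\ge h^{-5}.$$

It follows that the sum over $j$ is positive. Since all $w_j$ are nonnegative, some $j$ has $F(\tilde y(k_j))>0$. By part 2 of Lemma 3, $\|\tilde y(k_j)\|^2<8h$ and $\operatorname{sign}\varphi_b(\tilde y(k_j))$ passes all checks.

The reduction evaluates the learned prompt once, at $X$. It tries every $j$ with $\|\tilde y(k_j)\|^2\le9h$ and every $b$ with $A_b^\top A_b\succeq I/4$. It accepts only if one of the resulting strings gives a satisfying assignment. The successful pair meets both tests with a margin, and the coordinates being rounded are close to $\pm1$, so polynomial precision suffices.

All subroutines are stopped at their polynomial time bounds. A satisfiable formula is accepted with probability at least $2/3-o(1)$, and an unsatisfiable formula is never accepted. Thus 3-SAT belongs to RP. ∎

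### A.2 Proof of Theorem 2

Divide all numerators and denominators in (1) by $N$, keeping the names $D_0$ and $U_0$. Write $D_*$, $U_*$ and $f_*$ for the quantities of the target. Then

$$1/e\le D_0\le e,\qquad \|U_0\|,\,D_*,\,\|U_*\|\le e,\qquad\|f_*\|\le1.$$

For the prompts (3), put

$$\psi_j=e^{q^\top\xi_j-\|q\|^2/2}\,(1,\zeta_j)\in\mathbb R^{1+h},\qquad(D_\theta,U_\theta)=\frac1m\sum_j\theta_j\psi_j,$$

so that $f_\theta=(U_0+U_\theta)/(D_0+D_\theta)$.

We use the Marcinkiewicz–Zygmund inequality in the following form. For i.i.d. centered Euclidean vectors $Z_j$ and $a\ge2$,

$$\mathbb E\Big\|\frac1m\sum_jZ_j\Big\|^a\le C_a\,m^{-a/2}\,\mathbb E\|Z_1\|^a,$$

where $C_a$ does not depend on the dimension.

**Step 1 - Bounds on the random experts.** Fix $X$. We have $\mathbb E\psi_j\psi_j^\top=e^{\|q\|^2}I$. Define

$$S(X)=4+\Big\|\frac1m\sum_j\psi_j\psi_j^\top-e^{\|q\|^2}I\Big\|_F .$$

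For $a\in\{2,3\}$, we have $\mathbb E\|\psi_j\|^{2a}\lesssim h^a$, and hence $\mathbb E(S-4)^a\lesssim(h^2/m)^{a/2}$. Since $m\ge h^2$,

$$\mathbb ES^3\lesssim1,\qquad\mathbb E[S\,\mathbf 1\{S>5\}]\lesssim h^2/m. \tag{12}$$

The quantity $S$ bounds the operator norm of $m^{-1}\sum_j\psi_j\psi_j^\top$. By Cauchy–Schwarz, $\|(D_\theta,U_\theta)\|\le\sqrt S\,\|\theta\|_m$. Uniformly over $\theta\in\Theta$, it follows that

$$1/e\le D_0+D_\theta\lesssim\sqrt S,\qquad\|f_\theta\|\lesssim\sqrt S. \tag{13}$$

**Step 2 - A comparison point.** Let the target have weights $w_l$, keys $k_l$ and values $v_l$. Define

$$\theta_j^*=\sum_l\frac{w_l}{N}\exp\Big(k_l^\top\xi_j+v_l^\top\zeta_j-\frac{\|k_l\|^2+\|v_l\|^2}{2}\Big).$$

A Gaussian change of mean, as in (2), gives $\mathbb E[\theta_j^*\psi_j]=(D_*,U_*)$.

By Jensen's inequality, $\mathbb E(\theta_j^*)^2\le e^2<16$, and every fixed moment of $\theta_j^*$ is bounded by a constant. A fourth-moment bound on the average of the $(\theta_j^*)^2$ gives $\mathbb P(\theta^*\notin\Theta)\lesssim m^{-2}$.

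Put $\theta^\circ=\theta^*$ if $\theta^*\in\Theta$, and $\theta^\circ=0$ otherwise. Let

$$\mathcal E(X)=\|(D_{\theta^\circ},U_{\theta^\circ})-(D_*,U_*)\|.$$

Since $\mathbb E\|\theta_j^*\psi_j\|^4\lesssim h^2$, we obtain $\mathbb E\mathcal E^4\lesssim h^2/m^2$. Together with (12) and Cauchy–Schwarz, this gives

$$\mathbb E[S^{3/2}\mathcal E^2]\lesssim h/m. \tag{14}$$

**Step 3 - The descent inequality.** At a sample $(X,Y)$, the gradient in (4) has coordinates

$$g_j=\frac{e^{q^\top\xi_j-\|q\|^2/2}\,\langle f_\theta-Y,\ \zeta_j-f_\theta\rangle}{D_0+D_\theta}.$$

The numerator is the inner product of $\psi_j$ with $(-\langle f_\theta-Y,f_\theta\rangle,\ f_\theta-Y)$. By (13), $\|g\|_m^2\lesssim S^2(S+\|Y\|^2)$ uniformly in $\theta\in\Theta$. The samples are independent of the random experts, so

$$\mathbb E\|g^i\|_m^2\lesssim1+\nu^2h. \tag{15}$$

The definitions of $f_\theta$ and $f_*$ give the identity

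$$(U_\theta-U_*)-(D_\theta-D_*)f_\theta=(D_0+D_*)(f_\theta-f_*).$$

Averaging over the label noise and using this identity, we obtain

$$\begin{aligned}
\mathbb E_\varepsilon\langle g,\theta-\theta^\circ\rangle_m
&=\frac{\big\langle f_\theta-f_*,\ (U_\theta-U_{\theta^\circ})-(D_\theta-D_{\theta^\circ})f_\theta\big\rangle}{D_0+D_\theta}\\
&\ge\frac{c\,\|f_\theta-f_*\|^2}{\sqrt S}-C'\sqrt S\,\mathcal E\,\|f_\theta-f_*\|\\
&\ge\frac{c\,\|f_\theta-f_*\|^2}{2\sqrt S}-C''S^{3/2}\mathcal E^2,
\end{aligned}\tag{16}$$

with absolute constants $c,C',C''>0$.

**Step 4 - Summation and averaging.** Projection onto $\Theta$ does not increase the distance to $\theta^\circ$. Expanding squared distances and summing over the iterations gives

$$\frac1n\sum_{i=1}^n\langle g^i,\theta^i-\theta^\circ\rangle_m\le\frac{25}{2\gamma n}+\frac{\gamma}{2n}\sum_{i=1}^n\|g^i\|_m^2.$$

The $i$-th sample is independent of the random experts and of $\theta^i$. Taking expectations and applying (14)–(16), we find that a fresh $X\sim\mu$ satisfies

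$$\frac1n\sum_{i=1}^n\mathbb E\,\frac{\|f_{\theta^i}(X)-f_*(X)\|^2}{\sqrt{S(X)}}\lesssim\sqrt{\frac{1+\nu^2h}{n}}+\frac hm. \tag{17}$$

Finally, $f_{\bar\theta}(X)$ is the convex combination of the values $f_{\theta^i}(X)$ with coefficients proportional to $D_0+D_{\theta^i}$. On $\{S\le5\}$, these coefficients are $O(1/n)$ by (13), so convexity and (17) bound the error there. On $\{S>5\}$, the squared error is $O(S)$, which contributes $O(h^2/m)$ by (12). This proves the stated bound.

Take $m$ and $n$ to be sufficiently large constant multiples of $h^2/\epsilon$ and $(1+\nu^2h)/\epsilon^2$. Markov's inequality gives error at most $\epsilon$ with probability at least $2/3$. Each iteration costs $O(mh+Nhd)$ operations, so the learner is efficient under (A.2). ∎

## Appendix B Related Work

**Theory of Prompt Tuning.** Le et al. (2025, 2026) study global least-squares estimators of prompts in fixed dimension, following the MoE analysis of Nguyen et al. (2024). Petrov et al. (2024) and Hsu and Lai (2026) study what prompts can express. Hu et al. (2025) give computational limits for evaluating a prompted transformer, whereas we study learning the prompt.

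On the algorithmic side, Oymak et al. (2023) analyze early gradient steps under a mixture model. Liang et al. (2024) prove convergence of the training loss for long prefixes in a stylized model that omits the frozen tokens. They also replace the prefix by a trainable numerator and denominator, which is the closest precursor of Section 4. Makkuva et al. (2019) and Liao and Kyrillidis (2025) give MoE training guarantees for Gaussian inputs. None of these works relates the complexity of learning to the rank of an adaptive prompt.

**Hardness of Restricted Learning.** That a larger hypothesis class can remove NP-hardness goes back to Pitt and Valiant (1988) and Blum and Rivest (1992). Their reductions choose the input distribution and restrict the hypothesis size. Theorem 1 fixes the distribution in advance and allows any polynomial size.

Lemma 1 is an elementary instance of a known idea, that of proofs whose local views can be simulated (Dwork et al., 1992; Kilian et al., 1997). It combines products of shares, as in Ishai et al. (2003), with the parity constraints of Tseitin (1968). Hirahara (2022) also uses secret sharing to prove NP-hardness of learning. The ingredients specific to our problem are the certificate that survives every projection and its transfer through attention.

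**Ingredients of the Algorithm.** Identity (2) underlies the positive random features of Choromanski et al. (2021). Fitting the weights of random units follows Rahimi and Recht (2008). Inequality (16) is a form of weak quasi-convexity, which Hardt et al. (2018) used to fit rational transfer functions. Theorem 2 combines these tools with the observation that the necessary correction is a linear prompt of rank $h$.
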